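# Frequencies of matrix sets and computation of Barabanov norms without relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear relaxation procedure for Barabanov norms converges, but the same procedure without relaxation may oscillate. The oscillations are governed by a group of frequencies attached to the normalized powers of the matrix set. We prove that a finite irreducible set of real matrices has an irrational frequency if and only if its long products rotate some subspace at a rate tied to their length. For finite irreducible sets of nonnegative matrices all frequencies are therefore rational, and the iterates are asymptotically limit periodic. They need not be asymptotically periodic, and the result fails for compact sets of positive matrices. For the Blondel–Theys–Vladimirov pairs with parameter in $(0,1)$, the procedure without relaxation converges for every initial norm exactly on the closure of the set of counterexamples to the finiteness conjecture.

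**AMS Subject Classification:** 15A18; 15A60; 15B48; 37B10; 65F15

## 1. Introduction

Let $\mathscr A=\{A_1,\dots,A_r\}$ be a set of real $m\times m$ matrices, $m\ge2$. For a word $w=i_1\dots i_n$ put $|w|=n$ and $A_w=A_{i_1}\cdots A_{i_n}$, and let $\mathscr A^n=\{A_w:|w|=n\}$. The number

$$\rho(\mathscr A)=\lim_{n\to\infty}\max_{|w|=n}\|A_w\|^{1/n}$$

is the *joint spectral radius* of $\mathscr A$ [18]. The set is *irreducible* if its matrices have no common invariant subspace other than $\{0\}$ and $\mathbb R^m$. These definitions also apply to compact sets of matrices.

**Theorem (Barabanov [2]).** *If $\mathscr A$ is compact and irreducible, then $\rho(\mathscr A)>0$ and some norm satisfies*

$$\rho(\mathscr A)\|x\|\equiv\max_{A\in\mathscr A}\|Ax\|.\tag{1}$$

*No other number can replace $\rho(\mathscr A)$ in such an identity.*

A norm satisfying (1) is a *Barabanov norm*. To compute one, Kozyakin [11] proposed the procedure

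$$\|x\|_{n+1}=\lambda_n\|x\|_n+(1-\lambda_n)\gamma_n^{-1}\max_i\|A_ix\|_n,\qquad \gamma_n=\max_i\|A_ie\|_n,\tag{2}$$

where $\|e\|_0=1$. He proved that it converges when the parameters $\lambda_n$ stay in a compact subinterval of $(0,1)$. Related schemes are studied in [7, 10]. At the end of [11] he reports, from numerical tests, that convergence can fail for $\lambda_n\equiv0$.

We ask what the procedure does in that case: **which oscillations does relaxation suppress?**

For one matrix the answer comes from the eigenvalues of maximal modulus. If the matrix is nonnegative, the Perron–Frobenius theorem shows that the oscillations are periodic. Similar periodicity theorems hold in max-plus algebra [1] and for nonlinear maps of finite-dimensional polyhedral cones [12]. They do not cover (2), which acts on the infinite-dimensional cone of norms. Non-convergence is also known for an analogous infinite-dimensional iteration, the time-periodic Lax–Oleinik semigroup [6].

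There is a reason to expect irrational frequencies even for two nonnegative $2\times2$ matrices. In the counterexamples to the finiteness conjecture studied in [3, 8], the fastest growing products follow the coding of an irrational rotation of the circle. We show that, for a finite set, such a rotation in the order of the factors cannot produce an irrational frequency. Only a rotation of a subspace by the products themselves can do so.

The closest earlier work concerns the limit semigroup of Wirth [20] and its use by Morris [14, 15]. Convergence of the $n$th roots of the maximal spectral radii and traces is studied in [9]; taking roots erases the bounded oscillations considered here. Our proof is modelled in part on [14], where exponential estimates along recurrent extremal sequences are combined with the closing lemma of Bressaud and Quas [5]. That lemma produces one short loop. We need loops whose lengths have a prescribed phase, and we obtain them by an entropy count.

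Section 2 introduces the frequencies and states the results. Section 3 contains the proof of the main result and of its consequence for nonnegative matrices. Section 4 treats the pairs from [3]. Section 5 gives examples which show the limits of the theorems.

## 2. Direct iteration scheme

We call (2) with $\lambda_n\equiv0$ the *direct procedure*. It does not change when $\mathscr A$ is multiplied by a positive number.

Call a compact set $\mathscr A$ *normalized* if $\rho(\mathscr A)=1$ and the set of all products $A_w$ is bounded. By (1), an irreducible set becomes normalized after division by $\rho(\mathscr A)$. For a normalized set we fix a norm $\|\cdot\|$ in which $\|A\|\le1$ for all $A\in\mathscr A$. The supremum of the Euclidean lengths of the vectors $A_wx$, the empty word included, is such a norm. Distances between compact sets of matrices are measured in the corresponding Hausdorff metric.

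For a norm $N$ put

$$TN(x)=\max_{A\in\mathscr A}N(Ax).$$

If $\mathscr A$ is irreducible and $N=\|\cdot\|_0$, the direct procedure gives $\|x\|_n=T^nN(x)/T^nN(e)$.

**Remark 1.** For an irreducible normalized set, the norms $\|\cdot\|_n$ converge if and only if the norms $T^nN$ do. Indeed, all $T^nN$ lie between two fixed positive multiples of a Barabanov norm, which gives the "if" part. Conversely, let $\|\cdot\|_n\to N_*$. Then $TN_*$ is proportional to $N_*$, so $TN_*=N_*$. For every $\varepsilon>0$ we have $cN_*\le T^nN\le c(1+\varepsilon)N_*$ for some $c$ and $n$. These inequalities persist for all larger $n$, so $T^nN$ converges.

**Definition 1.** A number $\theta\in\mathbb R/\mathbb Z$ is a *frequency* of the normalized set $\mathscr A$ if $e^{2\pi i\theta n_k}$ converges whenever $n_k\to\infty$ and the sets $\mathscr A^{n_k}$ converge.

The frequencies form a group $\Theta(\mathscr A)$. For a single matrix, it is generated by those $\theta$ for which $e^{2\pi i\theta}$ is an eigenvalue. In general, as shown in Section 3.1, each sequence $T^nN(x)$ is the sum of a sequence tending to zero and an almost periodic sequence with frequencies in $\Theta(\mathscr A)$.

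The *limit semigroup* $\mathscr S$ consists of all limits of products $A_{w_k}$ with $|w_k|\to\infty$. For a subspace $V\ne\{0\}$ put

$$H_V=\{M|_V:\ M\in\mathscr S,\ MV\subseteq V,\ |\det(M|_V)|=1\}.$$

A nonexpanding linear map that preserves volume is an isometry. Also, a nonempty closed subsemigroup of a compact group is a subgroup. Hence $H_V$, if nonempty, is a compact group of isometries of $V$.

**Definition 2.** The subspace $V$ *rotates with frequency* $\theta$ if there is a continuous homomorphism $\chi$ of $H_V$ onto the unit circle such that

$$e^{2\pi i\theta|w_k|}\to\chi(M|_V)\quad\text{whenever}\quad |w_k|\to\infty,\quad A_{w_k}\to M,\quad M|_V\in H_V.$$

Since $\chi$ is onto, such a number $\theta$ is irrational.

**Theorem 1.** *Let $\mathscr A$ be finite and normalized. Every frequency with which a subspace rotates belongs to $\Theta(\mathscr A)$. These frequencies, together with the rational elements of $\Theta(\mathscr A)$, generate $\Theta(\mathscr A)$. In particular, $\mathscr A$ has an irrational frequency if and only if some subspace rotates.*

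The next result is a Perron–Frobenius periodicity theorem for matrix sets.

**Theorem 2.** *Let $\mathscr A$ be finite and normalized. Suppose that all eigenvalues of modulus one of matrices in $\mathscr S$ are roots of unity. This holds if the matrices of $\mathscr A$ are nonnegative, if all their products have real spectrum, or if all matrices in $\mathscr S$ have rank at most one. Then:*

*(i) All frequencies are rational. For every $\varepsilon>0$ there are $q$ and $n_0$ such that $\operatorname{dist}(\mathscr A^n,\mathscr A^{n'})<\varepsilon$ whenever $n,n'\ge n_0$ and $n\equiv n'\pmod q$.*

*If $\mathscr A$ is also irreducible, then:*

*(ii) For every initial norm the subsequence $\|\cdot\|_{n!}$ of the direct procedure converges. Every limit point of the full sequence is a limit of Barabanov norms of powers $\mathscr A^q$.*

*(iii) The direct procedure converges for every initial norm if and only if, for all $q$, every Barabanov norm of $\mathscr A^q$ is a Barabanov norm of $\mathscr A$.*

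The property in the second sentence of (i) is what we call *asymptotic limit periodicity*.

A set has the *finiteness property* if $\rho(\mathscr A)=\rho(A_w)^{1/|w|}$ for some word $w$. Consider the pairs from [3]:

$$\mathscr A_\alpha=\left\{\begin{pmatrix}1&1\\0&1\end{pmatrix},\ \alpha\begin{pmatrix}1&0\\1&1\end{pmatrix}\right\},\qquad 0<\alpha<1.$$

**Theorem 3.** *Let $0<\alpha<1$. The direct procedure for $\mathscr A_\alpha$ converges for every initial norm if and only if $\alpha$ lies in the closure of the set of parameters for which the finiteness property fails. For every other $\alpha$, the frequency group of $\mathscr A_\alpha/\rho(\mathscr A_\alpha)$ is cyclic of order $q\ge2$, where $q$ is the length of the shortest product attaining the joint spectral radius.*

## 3. Proof of the main result

### 3.1. The group of limit sets

In this subsection $\mathscr A$ is any normalized set. The nonempty compact sets of matrices of norm at most one form a compact metric space. The product $\mathscr X\mathscr Y=\{XY:X\in\mathscr X,\,Y\in\mathscr Y\}$ is nonexpanding in each argument.

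Let $G$ be the set of limits of $\mathscr A^{n_k}$ with $n_k\to\infty$. It is a compact commutative semigroup. Given two of its elements, $\lim\mathscr A^{n_k}$ and $\lim\mathscr A^{n'_k}$, we can thin the sequences so that $n'_k-n_k\to\infty$ and $\mathscr A^{n'_k-n_k}$ converges. So division is possible, and $G$ is a compact abelian group whose metric is invariant. This is the standard argument for compact semigroups with one generator [17].

We write $G$ additively and denote by $\mathscr L_t$ the matrix set that represents $t\in G$. Thus $\mathscr L_s\mathscr L_t=\mathscr L_{s+t}$ and $\mathscr S=\bigcup_t\mathscr L_t$. Define $[n]\in G$ by $\mathscr L_{[n]}=\mathscr L_0\mathscr A^n$, and abbreviate $[|w|]$ to $[w]$. Then $[n+n']=[n]+[n']$. Passing to convergent subsequences shows that

$$\operatorname{dist}(\mathscr A^n,\mathscr L_{[n]})\to0.\tag{3}$$

Consequently the elements $[n]$ are dense in $G$. Moreover, $X\in\mathscr L_t$ if and only if $X=\lim A_{w_k}$ for some words with $|w_k|\to\infty$ and $[w_k]\to t$.

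By (3), $\theta$ is a frequency precisely when $[n]\mapsto e^{2\pi i\theta n}$ extends to a continuous character $\chi_\theta$ of $G$. So $\Theta(\mathscr A)$ is the dual group of $G$.

For a norm $N$ put $N_t(x)=\max_{X\in\mathscr L_t}N(Xx)$. This depends continuously on $t$, and

$$T^nN-N_{[n]}\to0,\qquad TN_t=N_{t+[1]}.\tag{4}$$

Continuous functions on $G$ are uniform limits of linear combinations of characters, so (4) gives the almost periodicity mentioned in Section 2. If $G=\{0\}$, then $T^nN$ converges for every $N$.

For a subspace $V$ with $H_V\neq\varnothing$ define

$$\Gamma_V=\{(M|_V,t):\ M\in\mathscr L_t,\ M|_V\in H_V\},\qquad \Phi_V=\{t:(\mathrm{id},t)\in\Gamma_V\}.$$

The set $\Gamma_V$ is a closed subsemigroup of $H_V\times G$, hence a subgroup, and it projects onto $H_V$. The set $\Phi_V$ is a closed subgroup of $G$. Call $V$ *full* if the projection of $\Gamma_V$ to $G$ contains the identity component $G^\circ$.

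### 3.2. Reduction to three assertions

From now until the end of Section 3, $\mathscr A$ is finite. We shall prove the following.

**A1:** *if a subspace rotates with frequency $\theta$, then $\theta\in\Theta(\mathscr A)$.*

**A2:** *if $V$ is full, $\theta\in\Theta(\mathscr A)$ is irrational and $\chi_\theta=1$ on $\Phi_V$, then $V$ rotates with frequency $\theta$.*

**A3:** *the intersection of the groups $\Phi_V$ over all full subspaces $V$ is $\{0\}$.*

These imply Theorem 1. By A3 and Pontryagin duality, the characters that are trivial on $\Phi_V$ for some full $V$ generate the dual group of $G$. By A2, each of them corresponds to a rational frequency or to a frequency of rotation. Assertion A1 gives the remaining claim.

*Proof of A1.* Let $V$ rotate with frequency $\theta$. Since $(\mathrm{id},0)\in\Gamma_V$, some $M\in\mathscr L_0$ is the identity on $V$. Suppose that $n_k\to\infty$ and $[n_k]\to0$. By (3) there are words of lengths $n_k$ with $A_{w_k}\to M$, so $e^{2\pi i\theta n_k}\to1$.

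Now let $n_k\to\infty$ and $[n_k]\to t$. If $e^{2\pi i\theta n_k}$ had two different limit points, suitable differences of the $n_k$ would contradict what was just proved. ∎

*Proof of A2.* Put $\chi(g)=\chi_\theta(t)$ for $(g,t)\in\Gamma_V$. Since $\chi_\theta=1$ on $\Phi_V$, this defines a continuous character of $H_V$.

Characters of the profinite group $G/G^\circ$ have finite order. Hence $\chi_\theta$ is nontrivial on $G^\circ$ and maps it onto the circle. As $V$ is full, $\chi$ is onto.

Finally, let $|w_k|\to\infty$, $A_{w_k}\to M$ and $M|_V\in H_V$. Every limit point $t$ of $[w_k]$ satisfies $(M|_V,t)\in\Gamma_V$. Therefore $e^{2\pi i\theta|w_k|}\to\chi(M|_V)$. ∎

The proof of A3 occupies the next three subsections.

### 3.3. Insertion of loops

A *factor* of a word or an infinite sequence is a finite block of consecutive letters. A sequence is *uniformly recurrent* if each of its factors occurs with bounded gaps.

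**Lemma 1.** *Let $|w_k|\to\infty$, $[w_k]\to t_0$ and $A_{w_k}\to X\ne0$. There is a uniformly recurrent sequence $z$ with the following properties.*

*(a) Every factor $u$ of $z$ occurs in infinitely many $w_k$ and satisfies $\|A_u\|=1$.*

*(b) Suppose that $u_k$ are factors of $z$, that $A_{u_k}\to U$, and that $V$ is the range of $U$. Then $X\in\mathscr L_{t_0+t}$ for all $t\in\Phi_V$.*

*Proof.* A subsequence of the $w_k$ converges letter by letter to an infinite sequence. By Birkhoff's recurrence theorem, the closure of its shift orbit contains a uniformly recurrent sequence $z$. Every factor of $z$ occurs in infinitely many $w_k$.

If $\|A_u\|<1$ for a factor $u$, then infinitely many $w_k$ contain any prescribed number of disjoint copies of $u$. This gives $X=0$, a contradiction, and proves (a).

For (b), pass to subsequences so that $w_k=y_ku_ky'_k$, with $A_{y_k}\to Y$ and $A_{y'_k}\to Y'$. Then $X=YUY'$. Given $t\in\Phi_V$, take $M\in\mathscr L_t$ equal to the identity on $V$. Write $M=\lim A_{v_k}$ with $|v_k|\to\infty$ and $[v_k]\to t$. The products corresponding to the words $y_kv_ku_ky'_k$ tend to $YMUY'=X$, and $[y_kv_ku_ky'_k]\to t_0+t$. ∎

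**Corollary 1.** *Let $\Phi$ be a subgroup of $G$. Suppose that for every nonzero $X\in\mathscr L_0$ there is a subspace $V$ as in Lemma 1(b), with $t_0=0$, such that $\Phi\subseteq\Phi_V$. Then $\Phi=\{0\}$.*

*Proof.* If $0\in\mathscr L_0$, then $0\in\mathscr L_0\mathscr L_t=\mathscr L_t$ for every $t$. Together with Lemma 1, this gives $\mathscr L_0\subseteq\mathscr L_t$ for all $t\in\Phi$. Multiplying $\mathscr L_0\subseteq\mathscr L_{-t}$ by $\mathscr L_t$ gives the opposite inclusion. Hence $t=0$. ∎

### 3.4. Phases of return times

The next lemma says that subexponentially many returns to one block of length $k$ can produce any phase in an open subgroup of $G$. The count in its first step is a version of Bowen's estimate of entropy through the fibres of a factor map [4]. The second step is a standard covering argument for sumsets.

**Lemma 2.** *Let $z$ be a uniformly recurrent sequence over a finite alphabet. There are factors $u_k$ of length $k$, integers $J_k\ge1$ with $k^{-1}\log J_k\to0$, and open subgroups $G_k\subseteq G$ such that every element of $G_k$ is a limit of elements*

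$$[u_ks_1u_ks_2\cdots u_ks_{J_k}],\qquad\text{where each }u_ks_ju_k\text{ is a factor of }z.\tag{5}$$

*If every factor of $z$ occurs infinitely often along every arithmetic progression of positions, then $G_k=G$.*

*Proof. Step 1.* Let $\nu(k)$ be the number of factors of length $k$. This sequence is submultiplicative, so $h=\lim k^{-1}\log\nu(k)$ exists and is finite.

For a factor $u$, let $F_u$ be the set of limit points of $[n]$ as $n\to\infty$ through the positions at which $u$ starts. It is nonempty and compact. We claim that, for the Haar probability measure $\mu$ of $G$,

$$e^{hk}\le k\sum_{|u|=k}\mu(F_u).\tag{6}$$

Fix $k$ and $\varepsilon>0$, and choose a finite $\varepsilon$-net $E$ in $G$. Let $g_u:G\to[0,1]$ be continuous, equal to $1$ within distance $\varepsilon$ of $F_u$, and equal to $0$ at distance at least $2\varepsilon$. Put $g=\sum_{|u|=k}g_u$.

Consider a factor $v=v_0\cdots v_{j-1}$ with $|v_i|=k$, and choose $t\in E$ within distance $\varepsilon$ of $F_v$. Since $F_v+[ik]\subseteq F_{v_i}$, we have $g_{v_i}(t+[ik])=1$. So, once $t$ is given, there are at most $g(t+[ik])$ possibilities for $v_i$. The inequality between the geometric and arithmetic means, and the nonnegativity of $g$, give

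$$\nu(jk)\le\sum_{t\in E}\prod_{i=0}^{j-1}g(t+[ik])\le\sum_{t\in E}\Bigl(\frac1j\sum_{l=0}^{jk-1}g(t+[l])\Bigr)^j.$$

The sequence $[l]$ is equidistributed in $G$, because $[1]$ generates a dense subgroup. Taking $j$th roots and letting $j\to\infty$, we obtain $e^{hk}\le k\int g\,d\mu$. Letting $\varepsilon\to0$ proves (6).

By (6), some factor $u=u_k$ of length $k$ satisfies

$$\mu(F_u)\ge\delta_k:=\frac{e^{hk}}{k\,\nu(k)},\qquad\text{and}\qquad k^{-1}\log\delta_k\to0.$$

*Step 2.* Put $J=J_k=\lceil3/\delta_k\rceil$ and $D=F_u-F_u$. The set $D$ is compact and symmetric, contains $0$, and has measure at least $\delta_k$. Let $D_j$ be the sum of $j$ copies of $D$. These sets increase with $j$, and once two consecutive ones coincide they remain constant.

Suppose that $D_{J+1}\ne D_J$. Put $t_0=0$ and choose $t_i\in D_{3i}\setminus D_{3i-1}$ for $1\le i\le J/3$. The sets $t_i+D$ are pairwise disjoint, since an intersection for $i<i'$ would give $t_{i'}\in D_{3i+2}\subseteq D_{3i'-1}$. There are more than $1/\delta_k$ of them, which is impossible.

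Hence $G_k:=D_J$ is a closed subgroup of positive measure, and so it is open. Every element of $D$ is a limit of elements $[n'-n]$, where $u$ starts at both $n$ and $n'$ and $n'>n+k$. Such an element equals $[us]$ for a factor $usu$ of $z$. This proves (5).

*Step 3.* The group $G/G_k$ is cyclic of some order $q$, generated by $[1]$. The set $F_u$ lies in one coset of $G_k$, and this coset is open. Therefore all sufficiently large positions of $u$ are congruent modulo $q$. Under the last hypothesis of the lemma this forces $q=1$. ∎

### 3.5. Completion of the proof of Assertion A3

It remains to show that the loops (5) lose no volume in the limit. The exponential estimate in the next proof is the one underlying Morris's splitting theorem [14, Theorem 2.1]. We prove what we need.

**Lemma 3.** *Let $z$ be uniformly recurrent, with $\|A_u\|=1$ for all its factors $u$. Take $u_k,J_k,G_k$ from Lemma 2. Let $U$ be a limit point of $A_{u_k}$, with range $V$. Then the projection of $\Gamma_V$ to $G$ contains $\bigcap_kG_k$. In particular, $V$ is full.*

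*Proof.* For each $d$ the products of the exterior powers $\wedge^dA_i$ are bounded. Choose a norm on $\wedge^d\mathbb R^m$ in which all $\wedge^dA_i$ are nonexpanding, keeping the given norm for $d=1$. Now let $d$ be the largest integer such that $\|\wedge^dA_u\|=1$ for all factors $u$ of $z$. Put $B_u=\wedge^dA_u$.

If $d<m$, some factor has $\|\wedge^{d+1}A_u\|<1$. By uniform recurrence, the norm $\|\wedge^{d+1}A_u\|$ then decays exponentially in $|u|$ over all factors. Hence the Euclidean singular values satisfy

$$\sigma_1(A_u)\le C,\qquad \sigma_d(A_u)\ge c>0,\qquad \sigma_{d+1}(A_u)\le C\tau^{|u|}\tag{7}$$

for some $\tau\in(0,1)$ and all factors $u$. If $d=m$, we put $\sigma_{m+1}=0$.

By (7), $B_u$ is exponentially close to an operator of rank one. So there is a unit vector $a_k$ such that $B_{u_k}$ maps the unit ball into the $\varepsilon_k$-neighbourhood of the line $\mathbb Ra_k$, where $\varepsilon_k=C'\tau^k$. Every unit vector in that image is within $2\varepsilon_k$ of $a_k$ or $-a_k$.

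Let $u=u_k$ and let $usu$ be a factor of $z$. There is a unit vector $x$ with $\|B_uB_sB_ux\|=1$. Both $x_1=B_ux$ and $x_2=B_uB_sx_1$ are unit vectors in the image of the unit ball under $B_u$. Since $B_{us}$ is nonexpanding and maps $x_1$ to $x_2$, we obtain

$$\min_\pm\|B_{us}a_k\pm a_k\|\le4\varepsilon_k.$$

The errors add under composition. Therefore every word $v$ of the form appearing in (5) satisfies

$$\min_\pm\|B_va_k\pm a_k\|\le4J_k\varepsilon_k,\qquad\text{and}\qquad J_k\varepsilon_k\to0.\tag{8}$$

Pass to a subsequence on which $A_{u_k}\to U$ and $a_k\to a$. By (7), $U$ has rank $d$. The range of $\wedge^dU$ is the line $\wedge^dV$, and it equals $\mathbb Ra$.

Given $t\in\bigcap_kG_k$, choose words $v_k$ as in (5) with $[v_k]\to t$. Let $M$ be a limit point of $A_{v_k}$, so that $M\in\mathscr L_t$. Since $v_k$ begins with $u_k$, the range of $M$ lies in $V$. By (8), $(\wedge^dM)a=\pm a$, that is, $\det(M|_V)=\pm1$. Thus $(M|_V,t)\in\Gamma_V$.

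Finally, every open subgroup of $G$ contains $G^\circ$, so $V$ is full. ∎

Let $\Phi$ be the intersection in A3. For every nonzero $X\in\mathscr L_0$, Lemmas 1–3 provide a full subspace $V$ to which Lemma 1(b) applies. By Corollary 1, $\Phi=\{0\}$. This proves A3, and with it Theorem 1.

### 3.6. Proof of Theorem 2

If the matrices of $\mathscr A$ are nonnegative, then every $M\in\mathscr S$ is nonnegative and has spectral radius at most one. Its eigenvalues of modulus one are roots of unity by the Perron–Frobenius theorem. In the other two listed cases all matrices in $\mathscr S$ have real spectrum.

An element of $H_V$ is an isometry, so it is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. Under the hypothesis of the theorem it has finite order. Therefore $H_V$ cannot be mapped onto the circle, and Theorem 1 shows that all frequencies are rational.

Let $G^{(q)}$ be the closure of $\{[qn]:n\ge1\}$, which is a subgroup of $G$. The groups $G^{(j!)}$ decrease with $j$. Every character is trivial on one of them, so their intersection is $\{0\}$ and their diameters tend to zero. Together with (3) and the invariance of the metric, this proves (i).

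Now let $\mathscr A$ be irreducible. Then all $N_t$ are norms, by the bounds in Remark 1. Since $[n!]\to0$, relation (4) gives convergence of $\|\cdot\|_{n!}$. The limit points of the direct procedure are the norms $N_t/N_t(e)$. Put

$$N_{t,q}=\max_{s\in G^{(q)}}N_{t+s}.$$

By (4), $T^qN_{t,q}=N_{t,q}$, so $N_{t,q}$ is a Barabanov norm of $\mathscr A^q$. Also $N_{t,j!}\to N_t$ as $j\to\infty$. This proves (ii).

Suppose that the Barabanov norms of all powers are Barabanov norms of $\mathscr A$. Then $TN_t=N_t$ for every $t$. By (4) and the density of the elements $[n]$, the norm $N_t$ does not depend on $t$, so $T^nN$ converges. Conversely, if $T^qN=N$ and $TN\ne N$, then $T^nN$ is periodic and nonconstant. Remark 1 now gives (iii). ∎

## 4. Pairs without the finiteness property

We prove Theorem 3. Put $\varrho(\alpha)=\rho(\mathscr A_\alpha)$. Label the matrices of $\mathscr A_\alpha$ by $0$ and $1$, and let $A_w(\alpha)$ be the product corresponding to $w$, divided by $\varrho(\alpha)^{|w|}$. Let $|w|_1$ be the number of ones in $w$.

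Let $\Sigma_\gamma$ be the set of recurrent balanced binary sequences in which ones have density $\gamma$. For irrational $\gamma$, these sequences code the rotation by $\gamma$, and each factor corresponds to an arc of the circle. So each factor occurs infinitely often along every arithmetic progression. For $\gamma=p/q$ in lowest terms, $\Sigma_\gamma$ consists of the shifts of one sequence $www\cdots$ with $|w|=q$ and $|w|_1=p$.

We use the following result of Hare, Morris, Sidorov and Theys [8, Theorem 2.3 and Lemma 3.4].

*There is a continuous nondecreasing function $\mathfrak r:[0,1]\to[0,1/2]$ such that, for $0<\alpha\le1$, a recurrent sequence $z$ satisfies $\inf_n\|A_{z_1\dots z_n}(\alpha)\|>0$ if and only if $z\in\Sigma_{\mathfrak r(\alpha)}$. Moreover, $\varrho(\alpha)>1$.*

In [8] products are written in the reverse order. This makes no difference, because for these matrices reversal amounts to transposition followed by an exchange of the two coordinates.

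It follows that $\mathfrak r(\alpha)>0$ and that the finiteness property holds exactly when $\mathfrak r(\alpha)$ is rational. If $\mathfrak r(\alpha)=p/q$ in lowest terms, then $q\ge2$ is the length of the shortest product attaining $\varrho(\alpha)$. The determinants of long normalized products tend to zero, so $\mathscr S$ consists of nonnegative matrices of rank at most one. Every sequence $z$ given by Lemma 1 belongs to $\Sigma_{\mathfrak r(\alpha)}$.

### 4.1. Irrational density

If $\mathfrak r(\alpha)$ is irrational, then $G_k=G$ in Lemma 2. The subspace $V$ in Lemma 3 is a line spanned by a nonnegative vector, so $H_V$ is trivial and $\Phi_V=G$. Corollary 1 gives $G=\{0\}$. Hence the direct procedure converges for every initial norm.

### 4.2. Rational density

Let $\mathfrak r(\alpha)=p/q$ in lowest terms, with period word $w$. The matrix $A_w(\alpha)$ is positive and has spectral radius one. Hence

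$$A_w(\alpha)^j\to P=x_*f^{\top},\qquad f^\top x_*=1,$$

where the positive vectors $x_*$ and $f$ depend only on $w$. Put $V=\mathbb Rx_*$.

Every sequence given by Lemma 1 contains all the words $w^j$. So Corollary 1 applies with this $V$ and gives $\Phi_V=\{0\}$. If $P\in\mathscr L_t$, then also $P=PA_w(\alpha)\in\mathscr L_{t+[q]}$. Both $t$ and $t+[q]$ lie in $\Phi_V$, and so $[q]=0$. Thus $G$ is cyclic, and its order divides $q$.

For a word $b$ put $\Delta(b)=|b|_1-|b|p/q$. Considering the product along $w$ gives $\varrho(\beta)/\varrho(\alpha)\ge(\beta/\alpha)^{p/q}$, with equality if $\mathfrak r(\beta)=p/q$. Therefore

$$A_b(\beta)=c\,A_b(\alpha),\qquad 0<c\le(\beta/\alpha)^{\Delta(b)},\tag{9}$$

again with equality if $\mathfrak r(\beta)=p/q$. The two cases below use loops through the Perron projection $P$, as does the formula of Morris and Sidorov [16] for the endpoints of $\mathfrak r^{-1}(p/q)$.

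*Case 1: $\mathfrak r$ is constant on an interval $[\alpha/\kappa,\alpha\kappa]\subset(0,1)$ with $\kappa>1$.* For $\beta$ in this interval the powers of $A_b(\beta)P$ are bounded, so $f^\top A_b(\beta)x_*\le1$. If $q$ does not divide $|b|$, then $|\Delta(b)|\ge1/q$. Applying (9) at the appropriate endpoint gives

$$0\le f^\top A_b(\alpha)x_*\le\kappa^{-1/q}.$$

Take $N(x)=\max\{|f^\top x|,\eta\|x\|\}$, where $0<\eta\|x_*\|\le\kappa^{-1/q}$. Then $T^nN(x_*)=1$ when $q$ divides $n$, and $T^nN(x_*)\le\kappa^{-1/q}$ otherwise. So $G$ has order exactly $q$, and the direct procedure diverges for this initial norm.

*Case 2: $\mathfrak r$ is not constant in any neighbourhood of $\alpha$.* Then $\mathfrak r(\beta)\ne p/q$ for all $\beta$ on one side of $\alpha$. Choose integers $p'$ and $q'>0$ with $p'q-pq'=\pm1$, the sign being positive for the right side and negative for the left. Put $p_k=p'+kp$ and $q_k=q'+kq$. By continuity and monotonicity, for large $k$ there are parameters $\beta_k\to\alpha$ with $\mathfrak r(\beta_k)=p_k/q_k$.

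Let $w_k$ be the corresponding period words. Then $|w_k|=q_k$, $\Delta(w_k)=\pm1/q$, and $A_{w_k}(\beta_k)$ has spectral radius one. By (9), the spectral radii of $A_{w_k}(\alpha)$, which are at most one, tend to one.

Lemma 1(a) shows that, along a subsequence, $w_k=y_kw^{j_k}y'_k$ with $j_k\to\infty$. The products at $\alpha$ corresponding to the cyclic shifts $w^{j_k}y'_ky_k$ have the same spectral radii. A limit point $M$ of these products is nonnegative, has range in $V$, and has spectral radius one. Hence $Mx_*=x_*$.

Since $[q_k]=[q']$, we obtain $[q']\in\Phi_V=\{0\}$. The numbers $q$ and $q'$ are coprime, so $G=\{0\}$. The direct procedure converges for every initial norm.

In Case 1 the finiteness property holds throughout a neighbourhood of $\alpha$. In Case 2 the function $\mathfrak r$ takes irrational values arbitrarily close to $\alpha$. This completes the proof of Theorem 3. ∎

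By [16, Theorem 2.3], the counterexamples in this family form a set of Hausdorff dimension zero. Taking the closure adds only countably many points. So in this family relaxation can be omitted for all initial norms only on a parameter set of dimension zero.

## 5. Examples and concluding remarks

**Example 1 (the plane).** Let $\mathscr A$ be a finite normalized set of $2\times2$ matrices, and let $\mathscr A'$ consist of its matrices with determinant $\pm1$. Then $\mathscr A$ has an irrational frequency if and only if the following holds: $\mathscr A'$ is nonempty and consists, in a common basis, of rotations through angles $2\pi\phi_i$, where the $\phi_i$ are irrational and their differences are rational.

Indeed, a line cannot rotate. If $A_{w_k}\to M$ and $|\det M|=1$, then the words $w_k$ eventually use only matrices from $\mathscr A'$. So $H_{\mathbb R^2}$ is nonempty exactly when $\mathscr A'$ is, and is then the closed group generated by $\mathscr A'$. It maps onto the circle only if it is conjugate to $SO(2)$. In that case $\chi$ takes the rotation through $2\pi\phi$ to $e^{2\pi i\ell\phi}$ for an integer $\ell\ne0$. Definition 2 then amounts to $\ell\phi_i\equiv\theta\pmod1$ for all $i$; necessity follows by taking powers $A_i^{n_k}\to I$ and $A_i^{n_k+1}\to A_i$. Now apply Theorem 1.

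**Example 2 (all periods at once).** We construct an irreducible set of four nonnegative matrices with $\Theta(\mathscr A)=\mathbb Q/\mathbb Z$, and an initial norm for which the direct procedure is not asymptotically periodic. Put

$$b(t)=\begin{pmatrix}(1-t)^2\\2t(1-t)\\t^2\end{pmatrix},\qquad D=\begin{pmatrix}1&\frac12&\frac14\\0&\frac12&\frac12\\0&0&\frac14\end{pmatrix},\qquad Q=\begin{pmatrix}1&1&0\\1&\frac32&1\\0&1&1\end{pmatrix}.$$

Then $Db(t)=b(t/2)$ and $b(s)^\top Qb(t)=1-(s-t)^2$. On $\mathbb R^3\otimes\mathbb R^3\otimes\mathbb R^3$ define

$$A_1=I\otimes D\otimes D,\qquad A_2(x\otimes y\otimes z)=(x^\top Qy)\,z\otimes b(1)\otimes b(1).$$

For $\xi(s,t)=b(s)\otimes b(t)\otimes b(t)$, with $s,t\in[0,1]$, we have

$$A_1\xi(s,t)=\xi(s,t/2),\qquad A_2\xi(s,t)=\bigl(1-(s-t)^2\bigr)\xi(t,1).\tag{10}$$

The matrix $A_1$ is column stochastic, and the range of $A_2$ is spanned by the vectors $\xi(t,1)$. So (10) shows that all products of $A_1$ and $A_2$ are bounded. Choose a norm in which both are nonexpanding and all $\|\xi(s,t)\|\le1$.

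Define linear functionals $f_s$ and a norm $N$ by

$$f_s(x\otimes y\otimes z)=(b(s)^\top Qx)\,(b(1)^\top Qy)\,(z_1+z_2+z_3),$$

$$N(x)=\max\Bigl\{\tfrac12\|x\|,\ \max_{0\le s\le1}|f_s(x)|\Bigr\}.$$

Then $N(\xi(s,1))=1$ and $N(\xi(s,t))\le\max\{\frac12,\,1-(1-t)^2\}$.

Let $A_3$ and $A_4$ be small positive multiples of a cyclic permutation matrix and of the matrix unit $E_{11}$. These two generate the full matrix algebra, so $\mathscr A=\{A_1,\dots,A_4\}$ is irreducible. Take them so small that they are nonexpanding and $N(A_jx)\le\|x\|/2$ for $j=3,4$, and also that $N(A_wx)\le\|x\|/2$ for every word containing one of them. The vector $e=\xi(1,1)$ is fixed by $A_2$, so $\mathscr A$ is normalized and $T^nN(e)=1$ for all $n$.

For $q\ge2$ put $x_q=\xi(2^{1-q},1)$. The product $A_2A_1^{q-1}$ fixes $x_q$. Consider the value $N(A_wx_q)$ for a word that does not give a power of this product.

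- If $A_3$ or $A_4$ occurs, the value is at most $1/2$.
- Otherwise, if a block $A_2A_1^j$ with $j\ne q-1$ occurs, the first one applied contributes the factor $1-(2^{1-q}-2^{-j})^2\le1-4^{-q}$.
- In the remaining case the last matrix applied is $A_1$, and the value is at most $3/4$.

Thus, for the initial norm $N$,

$$\|x_q\|_n=1\ \text{ if }q\mid n,\qquad \|x_q\|_n\le1-4^{-q}\ \text{ otherwise}.$$

An asymptotic period would have to be divisible by every $q$. Also, if $n_k\to\infty$ and $\mathscr A^{n_k}$ converges, then $\|x_q\|_{n_k+j}$ converges for each $j$, so $n_k$ is eventually constant modulo $q$. Hence $1/q$ is a frequency for every $q$, and Theorem 2 gives $\Theta(\mathscr A)=\mathbb Q/\mathbb Z$.

**Example 3 (finiteness is needed).** For every irrational $\theta$ we construct a compact irreducible normalized set of positive $4\times4$ matrices of rank one that has frequency $\theta$. The construction uses a function of the type introduced by Whitney [19]; such functions were used in Aubry–Mather theory by Mather [13].

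Consider the Cantor set of points

$$c=\sum_{j\ge1}(2/5)^jd_j\in\mathbb R^3,\qquad d_j\in\{0,1\}^3.$$

Read $d_j$ as an octal digit $\bar d_j$, and put $\varphi(c)=\sum_j\bar d_j8^{-j}\in\mathbb R/\mathbb Z$. This map is onto. If two digit sequences first differ at place $j$, the points are at distance at least $(2/5)^j/3$, while their images are at distance at most $8^{1-j}$. Since $1/8<(2/5)^2$, we have $\operatorname{dist}(\varphi(c),\varphi(c'))\le72|c-c'|^2$.

Map $c$ to the Euclidean unit vector proportional to $(1+c_1,1+c_2,1+c_3,1)$. This map is bi-Lipschitz onto a compact set $K$ of positive vectors spanning $\mathbb R^4$. Regard $\varphi$ as a function on $K$. For some $\eta>0$ and all $x,y\in K$,

$$y^\top x=1-\tfrac12|x-y|^2\le\exp\bigl(-2\pi\eta\operatorname{dist}(\varphi(x),\varphi(y))\bigr).\tag{11}$$

Define

$$\mathscr A=\{y'y^\top:\ y,y'\in K,\ \varphi(y')=\varphi(y)+\theta\}.$$

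A nonzero invariant subspace contains a point of $K$, because $K$ spans $\mathbb R^4$. It then contains all of $K$, because the scalar products within $K$ are positive. So $\mathscr A$ is irreducible.

Put $\psi_n(s)=\exp(\eta\cos2\pi(s+n\theta))$ and

$$N^{(n)}(x)=\max_{y\in K}\psi_n(\varphi(y))\,|y^\top x|.$$

By (11), $N^{(n)}(x)=\psi_n(\varphi(x))$ for $x\in K$. Substitution gives $TN^{(n)}=N^{(n+1)}$. These norms are uniformly equivalent, so $\mathscr A$ is normalized.

If $\mathscr A^{n_k}$ converges, then $\cos2\pi(s+n_k\theta)$ converges for every $s$. Hence $\theta$ is a frequency. All matrices of the limit semigroup have rank at most one, so no subspace rotates. Theorems 1 and 2(i) therefore fail for compact sets.

Several questions remain open. Theorem 2 gives no estimate of $q$ or $n_0$ in terms of $\varepsilon$. Theorem 1 describes the frequencies of the sets $\mathscr A^n$, and a particular initial norm may display only some of them. Finally, Example 2 has dimension $27$. We do not know the least dimension in which a finite irreducible set of nonnegative matrices can have infinitely many frequencies, and in particular whether this can happen in the plane.

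## References

1. Baccelli, F., Cohen, G., Olsder, G.J. and Quadrat, J.-P., *Synchronization and Linearity*, Wiley, 1992.
2. Barabanov, N.E., *Lyapunov indicator of discrete inclusions. I–III*, Automat. Remote Control, 1988, vol. 49, pp. 152–157, 283–287, 558–565.
3. Blondel, V.D., Theys, J. and Vladimirov, A.A., *An elementary counterexample to the finiteness conjecture*, SIAM J. Matrix Anal. Appl., 2003, vol. 24, pp. 963–970.
4. Bowen, R., *Entropy for group endomorphisms and homogeneous spaces*, Trans. Amer. Math. Soc., 1971, vol. 153, pp. 401–414.
5. Bressaud, X. and Quas, A., *Rate of approximation of minimizing measures*, Nonlinearity, 2007, vol. 20, pp. 845–853.
6. Fathi, A. and Mather, J.N., *Failure of convergence of the Lax–Oleinik semi-group in the time-periodic case*, Bull. Soc. Math. France, 2000, vol. 128, pp. 473–483.
7. Gaubert, S. and Stott, N., *A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices*, arXiv:1805.03284.
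8. Hare, K.G., Morris, I.D., Sidorov, N. and Theys, J., *An explicit counterexample to the Lagarias–Wang finiteness conjecture*, Adv. Math., 2011, vol. 226, pp. 4667–4701. arXiv:1006.2117.
9. Jungers, R.M., *On asymptotic properties of matrix semigroups with an invariant cone*, arXiv:1201.3212.
10. Kozyakin, V., *Iterative building of Barabanov norms and computation of the joint spectral radius for matrix sets*, Discrete Contin. Dyn. Syst. Ser. B, 2010, vol. 14, pp. 143–158.
11. Kozyakin, V., *A relaxation scheme for computation of the joint spectral radius of matrix sets*, J. Difference Equ. Appl., 2011, vol. 17, pp. 185–201. arXiv:0810.4230.
12. Lemmens, B. and Nussbaum, R., *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, 2012.
13. Mather, J.N., *Examples of Aubry sets*, Ergodic Theory Dynam. Systems, 2004, vol. 24, pp. 1667–1723.
14. Morris, I.D., *A rapidly-converging lower bound for the joint spectral radius via multiplicative ergodic theory*, Adv. Math., 2010, vol. 225, pp. 3425–3445. arXiv:0906.0260.
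15. Morris, I.D., *Criteria for the stability of the finiteness property and for the uniqueness of Barabanov norms*, Linear Algebra Appl., 2010, vol. 433, pp. 1301–1311.
16. Morris, I.D. and Sidorov, N., *On a Devil's staircase associated to the joint spectral radii of a family of pairs of matrices*, J. Eur. Math. Soc., 2013, vol. 15, pp. 1747–1782. arXiv:1107.3506.
17. Numakura, K., *On bicompact semigroups*, Math. J. Okayama Univ., 1952, vol. 1, pp. 99–108.
18. Rota, G.-C. and Strang, G., *A note on the joint spectral radius*, Indag. Math., 1960, vol. 22, pp. 379–381.
19. Whitney, H., *A function not constant on a connected set of critical points*, Duke Math. J., 1935, vol. 1, pp. 514–517.
20. Wirth, F., *The generalized spectral radius and extremal norms*, Linear Algebra Appl., 2002, vol. 342, pp. 17–40.
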